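# A short proof of topology reconstruction for Linear Dynamic Polytrees

Claude

*Autonomous unpublished manuscript*

**Abstract—** Materassi proved that the links of a Linear Dynamic Polytree with strictly positive noise spectra form the unique Minimum Spanning Tree of the coherence pseudo-metric. This note gives a short, self-contained proof under the same hypotheses. One cross-spectral identity among three nodes replaces both the original reduction to rooted trees and the path formula used for static models.

## I. INTRODUCTION

A common way to infer the structure of a network from its signals is to assign a distance to each pair of nodes and extract a Minimum Spanning Tree (MST). For random variables the idea goes back to Chow and Liu [1]. The theoretical question is when the resulting tree is the true one.

For linear dynamical networks driven by uncorrelated noises with positive spectra, Materassi and Innocenti [2] proved that a distance based on the coherence function recovers rooted trees. Materassi [3, Theorem 27] extended this to polytrees, where the links have arbitrary orientations. His proof extracts the descendants of each root, redefines their noises to obtain a rooted network, and applies the main theorem of [2]. A related statement appears in [4].

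Shorter arguments are known for static models. Rebane and Pearl [5] treat non-degenerate discrete distributions, comparing the mutual informations of three nodes by means of conditional independence and a classification of triples. For linear models, Lou, Hu and Li [6] and Tramontano, Monod and Drton [7] start from Wright's formula [8]. It says that the correlation of two nodes is zero if two arrows meet head to head on the path joining them, and is otherwise the product of the correlations along that path. Carrying this formula over to each frequency is the shortest route to Materassi's theorem that we know from earlier work.

In this note we prove the full theorem of [3] without a path formula or a classification of paths. We take an edge of an MST and examine the equation of its later endpoint in a topological order. The equation shows that either the edge is a true link, or its endpoints are uncorrelated, or a third node is closer to both. Minimality excludes the last two possibilities.

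The ingredients are classical. Correlating a structural equation with another variable is the basic step of Wright's method [8], and three-node comparisons appear in [2] and [5]. The fact that an MST avoids the strictly longest side of a triangle is familiar from Toussaint's work [9]. The contribution here is to arrange them so that a single step of Wright's method is enough.

*Notation:*

- $W^*$: conjugate transpose of $W$;
- $\Phi_{uv}(z)$: cross-spectral density, the $\mathcal Z$-transform of $E[u(t+\tau)v^T(t)]$;
- $\Phi_u:=\Phi_{uu}$ and $\Phi_{ij}:=\Phi_{x_ix_j}$;
- $k\to j$: an arc from $k$ to $j$.

Spectra and transfer functions are evaluated at $z=e^{\mathrm i\omega}$. The lag has the opposite sign in [3], which conjugates scalar cross-spectra and changes no distance.

## II. PRELIMINARY NOTIONS

We collect the definitions needed to state the theorem.

### A. Graphs

**Definition 1 (Polytree):** A *polytree* is a directed graph on $V=\{1,\dots,n\}$ obtained by giving one orientation to each edge of a tree. That tree is its *undirected version*, and its $n-1$ edges are the *links*. Two nodes joined by a link are *neighbors*. The *branches at* a node $j$ are the connected components left when $j$ is deleted from the tree.

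A polytree is connected by definition, and each branch at $j$ contains exactly one neighbor of $j$. Since there are no directed cycles, we can and always will number the nodes so that

$$k\to j\quad\text{implies}\quad k<j. \tag{1}$$

This numbering serves only in the proofs.

**Definition 2 (Minimum Spanning Tree):** Given a weight on each pair of distinct nodes, an *MST* is a tree with vertex set $V$ whose total weight is as small as possible.

### B. Processes and filters

Let $\mathcal F$ be the ring of real-rational functions without poles on the unit circle. All processes are discrete-time, zero-mean and jointly wide-sense stationary, with spectra and cross-spectra in $\mathcal F$. Two processes are *uncorrelated* if their cross-spectrum vanishes identically. Cross-spectra are additive in each argument, and for matrices $F,W$ over $\mathcal F$ they obey the usual filtering rule

$$\Phi_{Fu,\,Wv}=F\,\Phi_{uv}\,W^*. \tag{2}$$

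### C. Linear Dynamic Polytrees

**Definition 3 (Linear Dynamic Polytree [3]):** Let $H$ be an $n\times n$ matrix over $\mathcal F$, and let $e=(e_1,\dots,e_n)^T$ be a vector of noises with $\Phi_e$ diagonal. The associated graph has an arc $k\to j$ exactly when $H_{jk}\not\equiv0$. If this graph is a polytree, $(H,e)$ is a *Linear Dynamic Polytree* (LDP). Its outputs are defined by

$$x_j=e_j+\sum_{l\to j}H_{jl}\,x_l,\qquad j=1,\dots,n. \tag{3}$$

The LDP is *topologically detectable* if every $\Phi_{e_j}$ is positive on the whole unit circle.

**Definition 4 (Coherence pseudo-metric [3]):** The *coherence* and the *distance* of two outputs are

$$C_{ij}:=\frac{|\Phi_{ij}|^2}{\Phi_{ii}\Phi_{jj}},\qquad d_{ij}:=\frac1{2\pi}\int_{-\pi}^{\pi}\bigl(1-C_{ij}(e^{\mathrm i\omega})\bigr)\,d\omega. \tag{4}$$

Both are symmetric in $i$ and $j$.

## III. PROBLEM FORMULATION

The data are the spectra $\Phi_{ij}$ of the outputs of a topologically detectable LDP. The task is to recover the undirected version of its graph.

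## IV. PRELIMINARY RESULTS

The first lemma says that distinct outputs are never perfectly coherent.

**Lemma 5:** In a topologically detectable LDP, for $i\ne j$, the coherence $C_{ij}$ is well defined and continuous, and $0\le C_{ij}<1$ at every frequency.

*Proof:* By (1), $I-H$ is triangular with unit diagonal, so it has an inverse $T$ over $\mathcal F$, and $x=Te$. Hence $\Phi_x=T\Phi_eT^*$ is continuous and positive definite. Its principal minors $\Phi_{ii}$ and $\Phi_{ii}\Phi_{jj}-|\Phi_{ij}|^2$ are therefore positive. ∎

In particular, $d_{ij}<1$ if and only if $\Phi_{ij}\not\equiv0$. The second lemma is the three-node identity.

**Lemma 6:** Consider an LDP numbered as in (1). Let $i<j$, and let $k$ be the neighbor of $j$ in the branch at $j$ that contains $i$ (possibly $k=i$). Then

$$\Phi_{ji}=H_{jk}\,\Phi_{ki}. \tag{5}$$

*Proof:* For $l<j$, the equation of $x_l$ involves only $e_l$ and outputs of lower-numbered neighbors of $l$. These neighbors differ from $j$, so they lie in the same branch at $j$ as $l$. Solving the equations in order thus expresses each $x_l$, $l<j$, as a sum of filtered noises of its own branch.

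Every node $l\ne k$ with $l\to j$ satisfies $l<j$ and lies outside the branch of $i$. Since $\Phi_e$ is diagonal, $x_i$ is uncorrelated with all these $x_l$, and also with $e_j$. Taking the cross-spectrum of (3) with $x_i$ leaves (5). ∎

The lemma makes no assumption on the orientation of the link $\{k,j\}$. If $j\to k$, then $H_{jk}\equiv0$ and (5) reads $\Phi_{ji}\equiv0$.

## V. MAIN RESULT

The following statement is Theorem 27 of [3].

**Theorem 7 (Topology reconstruction for LDPs):** For a topologically detectable LDP, the MST with respect to the weights $d_{ij}$ is unique and equals the undirected version of the associated graph.

*Proof:* For any arc $k\to j$, Lemma 6 with $i=k$ gives

$$\Phi_{jk}=H_{jk}\,\Phi_{kk}\not\equiv0. \tag{6}$$

So every link has weight less than $1$.

Let $\{i,j\}$, with $i<j$, be an edge of an MST. Deleting it splits the MST into two parts, and we say that a pair *crosses* if it has one node in each. No crossing pair is lighter than $\{i,j\}$, since it could replace $\{i,j\}$ to give a lighter spanning tree.

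The polytree is connected, so some link crosses. Hence $d_{ij}<1$, that is, $\Phi_{ji}\not\equiv0$. Let $k$ be as in Lemma 6. By (5), $H_{jk}\not\equiv0$, so $k\to j$ is an arc. Combining (5) and (6) gives $\Phi_{ji}=\Phi_{jk}\Phi_{ki}/\Phi_{kk}$, and thus

$$C_{ij}=C_{ik}\,C_{kj}. \tag{7}$$

Suppose $k\ne i$. By Lemma 5, both factors in (7) lie in $[0,1)$. Each is therefore at least $C_{ij}$ everywhere, and strictly larger on the nonempty open set where $C_{ij}>0$. Integrating gives

$$d_{ik}<d_{ij}\qquad\text{and}\qquad d_{kj}<d_{ij}.$$

But one of $\{i,k\}$ and $\{k,j\}$ crosses, a contradiction. Hence $k=i$, and $\{i,j\}$ is a link.

Every MST therefore consists of $n-1$ links, and these are all the links. ∎

Beyond the filtering rule (2), the proof uses only elementary facts about trees and matrices, and no result of [2] or [3]. The route through Wright's formula also needs Lemma 5 and a spanning tree argument. In addition, it must establish the formula for all pairs, for instance by iterating (5) along each path and separating the paths that have a head-to-head node from those that do not. That stage is absent here, because the minimality of the tree forces the one orientation that matters, $k\to j$.

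## VI. AN EXAMPLE

The proof uses minimality twice, and a small network shows the role of each use. Consider the polytree

$$1\to4\leftarrow2\to5\leftarrow3,$$

with a unit delay on every arc and uncorrelated white noises of unit variance. Then $x_l=e_l$ for $l=1,2,3$, and

$$x_4=e_4+z^{-1}(e_1+e_2),\qquad x_5=e_5+z^{-1}(e_2+e_3).$$

The four links have coherence $1/3$ and weight $2/3$. The pair $\{4,5\}$ has coherence $1/9$ and weight $8/9$. The other five pairs have weight $1$.

The pair $\{4,5\}$ is excluded from the MST by (7), since node $2$ is closer to both of its endpoints. No such node exists for the pair $\{1,3\}$, so a three-node comparison alone would not prove the theorem. That pair is excluded by the first use of minimality: every split of the nodes is crossed by a link of weight less than $1$.

## REFERENCES

[1] C. K. Chow and C. N. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Information Theory*, vol. 14, no. 3, pp. 462–467, 1968.

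[2] D. Materassi and G. Innocenti, "Topological identification in networks of dynamical systems," *IEEE Trans. Automatic Control*, vol. 55, no. 8, pp. 1860–1871, 2010.

[3] D. Materassi, "Reconstruction of topologies for acyclic networks of dynamical systems," in *Proc. American Control Conference*, San Francisco, 2011.

[4] G. Innocenti, "A frequency approach to topological identification and graphical modeling," arXiv:1108.1549, 2011.

[5] G. Rebane and J. Pearl, "The recovery of causal poly-trees from statistical data," in *Proc. Uncertainty in Artificial Intelligence*, 1987. arXiv:1304.2736.

[6] X. Lou, Y. Hu, and X. Li, "Learning linear polytree structural equation model," *Trans. Machine Learning Research*, 2025. arXiv:2107.10955.

[7] D. Tramontano, A. Monod, and M. Drton, "Learning linear non-Gaussian polytree models," in *Proc. Uncertainty in Artificial Intelligence*, 2022. arXiv:2208.06701.

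[8] S. Wright, "The method of path coefficients," *Annals of Mathematical Statistics*, vol. 5, no. 3, pp. 161–215, 1934.

[9] G. T. Toussaint, "The relative neighbourhood graph of a finite planar set," *Pattern Recognition*, vol. 12, pp. 261–268, 1980.
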